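# Acceleration on the Moreau–Yosida regularization with a fixed relative error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that minimize a nonsmooth convex function through its Moreau–Yosida regularization solve the proximal subproblem only approximately. We ask how fast they can converge when the regularization parameter is fixed and every subproblem is solved to one fixed relative accuracy $\sigma\in(0,1)$, in objective value and without a dual certificate. Let $q^*(\sigma)$ be the supremum of the exponents $q$ for which a deterministic method has a dimension-free error bound $O(N^{-q})$ after $N$ subproblems, on convex functions that have a minimizer. We prove that
$$1+\tfrac1\pi\arccos\sigma\ \le\ q^*(\sigma)\ \le\ 1+\tfrac2\pi\arccos\sigma .$$
Thus polynomial acceleration survives every relative error below one, while the rate $N^{-2}$ survives none. The upper value is the exact exponent for quadratic functions. For general convex functions we also prove that $q^*(\sigma)\to2$ as $\sigma\to0$. The same results hold for smooth convex minimization with relatively inexact gradients.

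**Keywords:** Nonsmooth convex optimization, Moreau–Yosida regularization, relative error, acceleration, oracle complexity

**2020 MSC:** Primary 90C25; Secondary 65K05, 90C60

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is closed, proper and convex, and attains its minimum $f_{\min}$. For a fixed $\lambda>0$, it has the same solutions as the smooth problem of minimizing the Moreau–Yosida regularization
$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{1.2}$$
Newton-type methods [9] and conjugate gradient (CG) methods [1, 25] have been applied to $F$. The hope is to do better than gradient descent on $F$, which is the proximal point method and has error $O(1/N)$.

The minimizer in (1.2) is rarely available. Abouyee Mehrizi and Ghanbari [1] run a nonmonotone Hestenes–Stiefel method with points $p^\alpha$ that are $\varepsilon_k$-optimal in (1.2). They assume $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$, and their steps $\alpha_kd_k$ are $O(\|p^\alpha-x_k\|)$. Their requirement is therefore a relative one:
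$$f(p^\alpha)+\frac1{2\lambda}\|p^\alpha-x\|^2\le F(x)+\frac{\sigma^2}{2\lambda}\|p^\alpha-x\|^2,\tag{1.3}$$
with $\sigma\to0$. They give no rate. This leads to the question whether information of this quality allows any method to beat the proximal point method.

Existing answers need either shrinking errors or more information. Güler [11] obtained $O(N^{-2})$ with exact subproblems. This rate persists under rapidly decreasing errors [15, 21, 22]. Criterion (1.3) goes back to Rockafellar [20], and the Catalyst scheme [16] uses it on convex functions with $\sigma$ of order $1/k$ at iteration $k$. Monteiro and Svaiter [18] allow a constant relative error, but the solver must also supply a certified $\varepsilon$-subgradient. The method of [5] reruns a warm-started solver to remove its bias. For smooth functions with relative gradient errors, the accelerated rates in [10, 13, 23] require the error to shrink with the condition number or the number of steps. To our knowledge, for fixed $\sigma>0$ no exponent above $1$ was known to be attainable, and the exponent $2$ had not been excluded.

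A **$\sigma$-oracle** receives $x$ and returns any point $p^\alpha$ satisfying (1.3), together with $f(p^\alpha)$. Its answers may depend on the whole history. Let $q^*(\sigma)$ be the supremum of the $q$ for which there is a constant $C$ such that, for every $N$, some deterministic method making $N$ calls returns $\hat x$ with
$$f(\hat x)-f_{\min}\le\frac{C\|x_0-x^*\|^2}{\lambda N^q}.\tag{1.4}$$
The bound must hold in every dimension, for every $f$, every minimizer $x^*$ and every $\sigma$-oracle. We prove the following for $0<\sigma<1$.

1. $q^*(\sigma)\ge1+\frac1\pi\arccos\sigma>1$.
2. $q^*(\sigma)\le1+\frac2\pi\arccos\sigma<2$, and this value is the exact exponent when $f$ is restricted to convex quadratics.
3. $q^*(\sigma)\to2$ as $\sigma\to0$, by a method that stores $O(\log N)$ vectors.

For example, $4/3\le q^*(1/2)\le5/3$. The methods that attain our rates are not CG methods. The lower bound covers every deterministic method using a $\sigma$-oracle, including CG with any line search. We do not determine $q^*(\sigma)$ exactly for general convex functions.

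Section 2 collects facts about the regularization. Section 3 presents two methods, and Section 4 proves their rates. Section 5 gives the lower bound and the main theorem, and Section 6 concludes.

## 2 Requirements on the regularization and its inexact evaluation

Write $F_\Lambda$ for (1.2) with parameter $\Lambda$, so that $F=F_\lambda$, and put $g=\nabla F$. A star on a function denotes its Fenchel conjugate.

**Proposition 2.1.** [4]

(i) $F_\Lambda\le f$, and $F_\Lambda$ is convex with $1/\Lambda$-Lipschitz gradient. It has the same minimizers and minimum as $f$. If $p(x)$ is the minimizer in (1.2), then $g(x)=(x-p(x))/\lambda$.

(ii) $F_\Lambda^*=f^*+\frac\Lambda2\|\cdot\|^2$, and the regularization of $F_\Lambda$ with parameter $K$ is $F_{\Lambda+K}$.

(iii) Every convex function on $\mathbb R^n$ with $1/\lambda$-Lipschitz gradient has the form (1.2).

(iv) If $\Phi$ is convex with $1$-Lipschitz gradient, then
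$$\langle\nabla\Phi(x),x-y\rangle\ge\Phi(x)-\Phi(y)+\tfrac12\|\nabla\Phi(x)-\nabla\Phi(y)\|^2.\tag{2.1}$$

Put $g^\alpha=(x-p^\alpha)/\lambda$. The objective in (1.2) is $1/\lambda$-strongly convex, so, as in [9], (1.3) implies
$$\|g^\alpha-g(x)\|\le\sigma\|g^\alpha\|.\tag{2.2}$$
It also implies $f(p^\alpha)\le F(x)$. Hence, for queries $x_k$ and probability weights $\pi_k$,
$$f\Big(\sum_k\pi_kp_k^\alpha\Big)\le\sum_k\pi_kF(x_k).\tag{2.3}$$
Throughout the paper, $\theta=\arcsin\sigma$.

For a convex function $\Phi$, define
$$\operatorname{gap}_\Phi(y,u)=\Phi(y)+\Phi^*(u)-\langle u,y\rangle\ge0.$$

**Lemma 2.2.** Suppose that $\nabla\Phi$ is $1/\Lambda$-Lipschitz and $\delta=\operatorname{gap}_\Phi(y,u)<\infty$. Then
$$\|u-\nabla\Phi(y)\|^2\le2\delta/\Lambda,\qquad\operatorname{gap}_\Phi(x,u)\le2\delta+\|x-y\|^2/\Lambda\quad\text{for all }x.$$

**Proof.** The function $\operatorname{gap}_\Phi(\cdot,u)$ is nonnegative and has the $1/\Lambda$-Lipschitz gradient $\nabla\Phi-u$. A gradient step from $y$ gives the first inequality. With $d=\|x-y\|$, the value at $x$ is then at most $\delta+d\sqrt{2\delta/\Lambda}+d^2/(2\Lambda)\le2\delta+d^2/\Lambda$. □

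## 3 Accelerated methods to solve problem (1.1)

CG and momentum methods gain speed by accumulating past gradients, and they accumulate the errors with them. We control this accumulation in two different ways.

### 3.1 A method of fractional order

Gradient descent sums the gradients once, and undamped momentum sums them twice. The first method sums them $q$ times, with $1<q<2$. Yarotsky [24] used methods with this kind of power-law memory on quadratic problems with sampling noise. Define $c_j$ by $(1-z)^{-q}=\sum_{j\ge0}c_jz^j$, so that $c_0=1$ and $c_j=c_{j-1}(j+q-1)/j$.

**Algorithm 1** Fractional method

**Step 0.** Given $x_0$, $q\in(1,2)$, $h>0$ and $N\ge20$, put $\rho=1-3(\ln N)/N\ge\frac12$.

**Step 1.** For $k=0,\dots,N-1$, call the oracle at $x_k$ and set
$$x_{k+1}=x_0-h\lambda\sum_{j=0}^kc_j\rho^{2j+1}g^\alpha_{k-j}.\tag{3.1}$$

**Step 2.** Return $\hat x=\sum_{k<N}\pi_kp^\alpha_k$, where the probability weights $\pi_k$ are proportional to $\rho^{-2k}$.

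### 3.2 A method of repeated regularization

The second method estimates $\nabla F_{\Lambda_j}$ from estimates of $\nabla F_{\Lambda_{j-1}}$, along a geometric sequence of parameters. Each level runs an accelerated iteration of the type in [2]. Recursion over scales has also been used in [12], for separable functions with exact gradients.

Fix an integer $b\ge100$ and put
$$\Lambda_j=b^{2j}\lambda,\quad\tau=\frac1{3b},\quad r=1-\tau,\quad m=\lceil12b\ln b\rceil,\quad\pi_k=\frac{\tau r^{m-1-k}}{1-r^m}\quad(0\le k<m).$$
Then $\sum_k\pi_k=1$ and $r^m\le b^{-4}$.

We define procedures $\mathcal G_j(y,v)$, in which $y$ is a point and $v$ is a guess for the output. The procedure $\mathcal G_0(y,v)$ calls the oracle at $y$ and returns $g^\alpha$. For $j\ge1$, $\mathcal G_j(y,v)$ sets $v_0=w_0=v$ and, for $k=0,\dots,m-1$, computes
$$\begin{aligned}y_k&=y-(\Lambda_j-\Lambda_{j-1})(rw_k+\tau v_k),&u_k&=\mathcal G_{j-1}(y_k,v_k),\\v_{k+1}&=rv_k+\tau u_k,&w_{k+1}&=rw_k+\tau v_{k+1}.\end{aligned}\tag{3.2}$$
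It returns $u=\sum_k\pi_ku_k$.

**Algorithm 2** Repeated regularization

**Step 0.** Given $x_0$, $b$ and a depth $J\ge1$.

**Step 1.** Run $\mathcal G_J(x_0,0)$. Give this call weight $1$, and give the $k$-th child of any call $\pi_k$ times the weight of its parent.

**Step 2.** Return the weighted mean $\hat x$ of the points $p^\alpha$ obtained at level $0$.

Algorithm 2 makes $m^J$ oracle calls and stores $O(J)$ vectors. Neither algorithm uses function values or the distance to a solution.

## 4 Global convergence rates

**Assumption A**

(i) $f$ is closed, proper and convex, $x^*$ is a minimizer, and $R=\|x_0-x^*\|$.

(ii) Every vector $g^\alpha$ satisfies (2.2), with a fixed $\sigma\in(0,1)$.

### 4.1 The rate of Algorithm 1

We treat two cases, with auxiliary parameters $s$ and $\kappa$.

**(a)** $1<q<\frac32-\frac\theta\pi$. Put $s=q-1$ and $\kappa=1$.

**(b)** $f$ is quadratic and $1<q<2-\frac{2\theta}\pi$. Let $s$ be the midpoint of the interval $(\frac{q-1}2,\frac12-\frac\theta\pi)$, and put $\kappa=\cos\frac{(q-2s)\pi}2$. Here $0<q-2s<1$, so $\kappa>0$.

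In both cases $s>0$ and $\theta+\pi s<\pi/2$. Set
$$\gamma=(1-\sigma)\cos(\theta+\pi s),\qquad h=\frac{\kappa\gamma}2,\qquad C_1=\frac{16}{\kappa\gamma^2}.\tag{4.1}$$

On $\ell_2=\ell_2(\mathbb Z;\mathbb R^n)$, let $S$ be the shift $(SX)_k=X_{k-1}$. Under the Fourier transform, $S$ is multiplication by $z$ on the unit circle. Define by binomial series
$$B=(I-\rho S)^q,\qquad V=(I-\rho S^{-1})^s(I-\rho S)^{-s}.$$
Then $\|B^{-1}\|\le(1-\rho)^{-q}$. The symbol of $V$ has modulus one and argument in $[-\pi s,\pi s]$. So $V$ is an isometry that turns every vector by an angle of at most $\pi s$.

The next lemma is the main step. In case (a), $VB$ is an exponentially weighted multiplier of Zames–Falb type [8, 14, 26]. We have chosen it to differ from $B$ only by the rotation $V$, whose angle can be added to the angle $\theta$ of the error.

**Lemma 4.1.** Let $\Phi$ be convex with $1$-Lipschitz gradient and $\min\Phi=\Phi(0)=0$. In case (b), let $\Phi$ be quadratic. Let $\frac12\le\rho<1$, let $X\in\ell_2$ vanish for $k<0$, and put $G_k=\rho^{-k}\nabla\Phi(\rho^kX_k)$. If $U\in\ell_2$ and $\|U-G\|\le\sigma\|U\|$, then
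$$\|U\|\le C_1\|BX+hSU\|.$$

**Proof.** We have $G\in\ell_2$, because $\|G_k\|\le\|X_k\|$. Put $\ell=\|(S-\rho I)G\|=\|(S^{-1}-\rho I)G\|$. We first show that
$$\langle G,VBX\rangle\ge\frac\kappa2\ell^2.\tag{4.2}$$

In case (a), write $(1-z)^s=1-\sum_{j\ge1}\beta_jz^j$. The $\beta_j$ are positive and decreasing, and their sum is $1$. Put $a_{-1}=\rho^2$, $a_0=0$ and $a_j=\beta_j-\rho^2\beta_{j+1}\ge0$ for $j\ge1$. Direct summation gives
$$\sum_ja_j=\sum_ja_j\rho^{2j}=1+\rho^2\beta_1.\tag{4.3}$$
Expanding the product, we get
$$VB=(I-\rho S)(I-\rho S^{-1})^s=\sum_{j\ge-1}a_j(I-\rho^jS^{-j}).$$
Let $x_k=\rho^kX_k$ and $g_k=\nabla\Phi(x_k)$. Apply (2.1), keeping the squared term only for $j=-1$:
$$\begin{aligned}\langle G,VBX\rangle&=\sum_{k,j}\rho^{-2k}a_j\langle g_k,x_k-x_{k+j}\rangle\\&\ge\sum_{k,j}\rho^{-2k}a_j\big(\Phi(x_k)-\Phi(x_{k+j})\big)+\frac{\rho^2}2\sum_k\rho^{-2k}\|g_k-g_{k-1}\|^2.\end{aligned}$$
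The first sum on the right converges absolutely, since $0\le\rho^{-2k}\Phi(x_k)\le\frac12\|X_k\|^2$. It vanishes by (4.3). The last term equals $\ell^2/2$.

In case (b), $G_k=AX_k$ with $0\preceq A\preceq I$. The symbol $M(z)$ of $VB$ has modulus $|1-\rho z|^q$ and argument $(q-2s)\arg(1-\rho z)$. Therefore
$$\operatorname{Re}M(z)\ge\kappa|1-\rho z|^q\ge\frac\kappa2|z-\rho|^2\qquad(|z|=1).$$
Parseval's identity and $A\succeq A^2$ now give (4.2).

We may assume $U\ne0$. The hypothesis on $U$ shows that $(1-\sigma)\|U\|\le\|G\|\le2\|U\|$ and that the angle between $G$ and $U$ is at most $\theta$. The angle between $G$ and $VU$ is then at most $\theta+\pi s$, so $\langle G,VU\rangle\ge\gamma\|U\|^2$. It follows that
$$\langle G,SVU\rangle=\rho\langle G,VU\rangle+\langle(S^{-1}-\rho I)G,VU\rangle\ge\frac\gamma2\|U\|^2-\ell\|U\|.$$
With $Y=BX+hSU$, this and (4.2) yield
$$2\|U\|\|Y\|\ge\langle G,VY\rangle\ge\frac\kappa2\ell^2-h\ell\|U\|+\frac{h\gamma}2\|U\|^2\ge\Big(\frac{h\gamma}2-\frac{h^2}{2\kappa}\Big)\|U\|^2=\frac{\kappa\gamma^2}8\|U\|^2.\qquad□$$

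**Theorem 4.2.** Let Assumption A and either (a) or (b) hold. Then Algorithm 1, with $h$ from (4.1), satisfies
$$\sum_{k<N}\pi_k\big(F(x_k)-f_{\min}\big)\le C\,\frac{R^2}\lambda\Big(\frac{\ln N}N\Big)^q,$$
where $C$ depends only on $q$ and $\sigma$. With a $\sigma$-oracle, $f(\hat x)-f_{\min}$ obeys the same bound.

**Proof.** After scaling and translation, we may assume $\lambda=1$, $x^*=0$ and $f_{\min}=0$. We extend the finite run to an infinite one, to which Lemma 4.1 applies. All sequences below vanish for $k<0$.

By (2.2), for $k<N$ there is a matrix $E_k$ of rank at most one with $\|E_k\|\le\sigma$ and $g(x_k)=(I-E_k)g_k^\alpha$. Put $E_k=0$ for $k\ge N$. For an arbitrary sequence $X$, define
$$\Psi(X)_k=\rho^{-k}(I-E_k)^{-1}g(\rho^kX_k).$$
Then $\|\Psi(X)_k\|\le\|X_k\|/(1-\sigma)$. For $t\in[0,1]$ and any sequence $Y$, the equation
$$BX+thS\Psi(X)=Y\tag{4.4}$$
determines $X$ recursively, and $X_k$ depends only on $Y_0,\dots,Y_k$. If $X\in\ell_2$, then Lemma 4.1 with $\Phi=tF$ and $U=t\Psi(X)$ gives
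$$\|t\Psi(X)\|\le C_1\|Y\|,\qquad\|X\|\le C_2\|Y\|,\qquad C_2=(1+hC_1)(1-\rho)^{-q}.\tag{4.5}$$

Call $t$ *good* if $Y\in\ell_2$ always implies $X\in\ell_2$. We show that $t=1$ is good by the homotopy argument of [17]. Clearly $t=0$ is good. Let $\|\cdot\|_T$ denote the norm over the indices $0,\dots,T$. If $t$ is good, truncating $Y$ in (4.5) gives $\|X\|_T\le C_2\|Y\|_T$ for every $Y$ and $T$. A solution for $t'$ solves the equation for $t$ with right side $Y-(t'-t)hS\Psi(X)$. Thus, for $Y\in\ell_2$,
$$\|X\|_T\le C_2\|Y\|+\frac{C_2h|t'-t|}{1-\sigma}\|X\|_T.$$
Hence $t'$ is good when $|t'-t|\le(1-\sigma)/(2hC_2)$. Finitely many such steps reach $t=1$.

Now put
$$Y_k=\rho^{-k}x_0\sum_{j=0}^k\binom qj(-\rho^2)^j\quad(0\le k<N),\qquad Y_k=0\quad(k\ge N).$$
Rewrite (3.1) for the sequence $(\rho^{-k}x_k)$ and apply $B$. This shows that the solution of (4.4) with $t=1$ has $X_k=\rho^{-k}x_k$ for $0\le k<N$.

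Since $\sum_{j\ge1}|\binom qj|=2q-1<3$, the partial sum in $Y_k$ has modulus at most $(1-\rho^2)^q+3\rho^{2k}$. Let $\Sigma=\sum_{k<N}\rho^{-2k}$. The choice of $\rho$ gives $\sqrt\Sigma\ge N^3/2$ and $(1-\rho)^q\ge N^{-2}$. Consequently
$$\|Y\|\le R\big(4(1-\rho)^q\sqrt\Sigma+3\sqrt N\big)\le10R(1-\rho)^q\sqrt\Sigma.$$
By convexity, (2.2) and (4.5),
$$\sum_{k<N}\rho^{-2k}F(x_k)\le\sum_{k<N}\rho^{-2k}\langle g(x_k),x_k\rangle\le2\|\Psi(X)\|\|X\|\le200C_1(1+hC_1)R^2(1-\rho)^q\Sigma.$$
Divide by $\Sigma$. The assertion about $\hat x$ follows from (2.3). □

### 4.2 The rate of Algorithm 2

The danger in a recursion is that each level multiplies the relative error by a constant. We avoid this by treating the mean error of a call as a linear perturbation of the objective. A level is then charged only for the variance of the errors of its children. Summed over all levels, these variances are at most the mean square error of the oracle.

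Fix a completed run, and consider a call $\mathcal G_j(y,v)$ with output $u$. Define its mean error by $e=u-g(y)$ if $j=0$, and by $e=\sum_k\pi_ke_k$ otherwise. A subscript $k$ refers to the $k$-th child. Put
$$D=\Lambda_j^{-1}\operatorname{gap}_{F_{\Lambda_j}}\big(y-(\Lambda_j-\lambda)e,\ u-e\big),\qquad T=\|u-v\|^2.$$
The vector $u-e$ is a convex combination of gradients of $F$, so $D<\infty$ by Proposition 2.1(ii). At level $0$ we have $D=0$. For $j\ge1$, also put
$$W=\sum_k\pi_k\|u_k-u\|^2,\qquad Z=\sum_k\pi_k\|e_k-e\|^2.$$

**Lemma 4.3.** Every call of level $j\ge1$ satisfies
$$16bD+W+\sum_k\pi_kT_k\le200\sum_k\pi_kD_k+50bZ+\tfrac12T.\tag{4.6}$$

**Proof.** Multiplying $f$ by $\Lambda_{j-1}$ multiplies every term by $\Lambda_{j-1}^2$, so we may assume $\Lambda_{j-1}=1$. Put $K=b^2-1$, $c=1-\lambda\in[0,1)$, $\xi_k=e_k-e$, and
$$\phi(x)=F_1(x-ce)+\langle e,x\rangle.$$
Up to an additive constant, the regularization of $\phi$ with parameter $K$ is $\phi_K(x)=F_{1+K}(x-(K+c)e)+\langle e,x\rangle$. Hence
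$$D_k=\operatorname{gap}_\phi(y_k-c\xi_k,\ u_k-\xi_k),\qquad b^2D=\operatorname{gap}_{\phi_K}(y,u).$$

Let $x^\circ$ minimize $\phi(x)+\|x-y\|^2/(2K)$, and put $g^\circ=\nabla\phi(x^\circ)=(y-x^\circ)/K$. Define
$$\psi(x)=\phi(x^\circ+x)-\phi(x^\circ)-\langle g^\circ,x\rangle.$$
Then $0\le\psi\le\frac12\|\cdot\|^2$ and $\psi^*\ge0$. Subtract $x^\circ$ from every $y_k$, and subtract $g^\circ$ from $u,v,u_k,v_k,w_k$. This preserves $T,T_k,W$ and the updates of $v_k$ and $w_k$. In the new variables, with $\tilde u_k=u_k-\xi_k$,
$$y_k=-K(rw_k+\tau v_k),\qquad D_k=\operatorname{gap}_\psi(y_k-c\xi_k,\tilde u_k),\qquad b^2D=\psi^*(u)+\frac K2\|u\|^2.\tag{4.7}$$

The gaps $D_k$ now act like the errors of an inexact oracle in the sense of [6]. Put $z_k=-Kw_k$ and $\eta=K\tau^2$. Then
$$z_{k+1}=rz_k-\tau Kv_{k+1},\qquad z_{k+1}-y_k=-\eta(u_k-v_k).$$
Use Lemma 2.2 to bound $\operatorname{gap}_\psi(z_{k+1},\tilde u_k)$, and use $\operatorname{gap}_\psi(z_k,\tilde u_k)\ge0$. This gives
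$$\psi(z_{k+1})\le r\psi(z_k)-\tau\psi^*(\tilde u_k)-\tau K\langle u_k-\xi_k,v_{k+1}\rangle+2D_k+2\eta^2T_k+2\|\xi_k\|^2.$$
Since $\tau u_k=v_{k+1}-rv_k$, we have
$$\tau K\langle u_k,v_{k+1}\rangle=\frac{(1+\tau)K}2\|v_{k+1}\|^2-\frac{rK}2\|v_k\|^2+\frac{r\eta}2T_k.$$
Also $\langle\xi_k,v_{k+1}\rangle\le\frac14\|v_{k+1}\|^2+\|\xi_k\|^2$. So $L_k=\psi(z_k)+\frac K2\|v_k\|^2$ satisfies
$$L_{k+1}+\tau\psi^*(\tilde u_k)+\frac{\tau K}4\|v_{k+1}\|^2+\Big(\frac{r\eta}2-2\eta^2\Big)T_k\le rL_k+2D_k+(2+\tau K)\|\xi_k\|^2.$$

For $b\ge100$ we have $\tau K/4\ge1$, $r\eta/2-2\eta^2\ge0.03$ and $2+\tau K\le b/2$. Moreover $u_k=v_{k+1}+r(u_k-v_k)$, so $\|u_k\|^2\le2\|v_{k+1}\|^2+2T_k$. Thus
$$L_{k+1}+\tau\psi^*(\tilde u_k)+\frac{\|u_k\|^2+T_k}{100}\le rL_k+2D_k+\frac b2\|\xi_k\|^2.$$
Multiply by $\pi_k$ and sum. The $L_k$ telescope, and Jensen's inequality applies because $\sum_k\pi_k\tilde u_k=u$. With $\omega=r^m\le b^{-4}$, we obtain
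$$\tau\big(L_m+\psi^*(u)\big)+\frac{\|u\|^2+W+\sum_k\pi_kT_k}{100}\le\frac{\tau\omega}{1-\omega}L_0+2\sum_k\pi_kD_k+\frac b2Z.\tag{4.8}$$

We have $v_m=u+\omega(v-u)$, so $L_m\ge\frac K4\|u\|^2-\frac K2\omega^2T$. By (4.7),
$$\tau\big(L_m+\psi^*(u)\big)\ge\frac b6D-\frac T{1000}.$$
Finally, $L_0\le\frac12(K^2+K)\|v\|^2\le b^4(\|u\|^2+T)$. The first term on the right of (4.8) is therefore at most $(\|u\|^2+T)/250$. Insert these two estimates, discard the remaining positive multiple of $\|u\|^2$ on the left, and multiply by $100$. □

**Theorem 4.4.** Let Assumption A hold, and let $b\ge100$ satisfy $100b\sigma^2\le1$. Denote by $\mathbb E$ the weighted mean over the $N=m^J$ query points $x$ of Algorithm 2. Then
$$\mathbb E\big[F(x)-f_{\min}\big]\le\frac{C_bR^2}{\lambda N^{q_b}},\qquad q_b=\frac{2\ln b}{\ln\lceil12b\ln b\rceil},$$
where $C_b$ depends only on $b$. With a $\sigma$-oracle, $f(\hat x)-f_{\min}$ obeys the same bound.

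**Proof.** Let $\bar D_j,\bar T_j,\bar W_j,\bar Z_j$ be the weighted means over the calls of level $j$. Let $u$ and $e$ belong to the top call, so that $\bar T_J=\|u\|^2$. Put $Q=\mathbb E\|g^\alpha\|^2$. Decomposing the variance level by level gives
$$\sum_{j=1}^J\bar W_j=Q-\|u\|^2,\qquad\|e\|^2+\sum_{j=1}^J\bar Z_j=\mathbb E\|g^\alpha-g(x)\|^2\le\sigma^2Q.$$
Average (4.6) over each level and sum over the levels. Since $\bar D_0=0$, $16b\ge200$ and $50b\sigma^2\le\frac12$, the result is
$$16b\bar D_J+\tfrac12Q+\tfrac12\sum_{j<J}\bar T_j\le\tfrac32\|u\|^2.\tag{4.9}$$
In particular, $Q\le3\|u\|^2$, $\bar D_J\le\|u\|^2/1000$ and $\|e\|\le\|u\|/50$.

Put $y'=x_0-(\Lambda_J-\lambda)e$. Lemma 2.2 gives $\|u-e-\nabla F_{\Lambda_J}(y')\|\le(2\bar D_J)^{1/2}$. Also $\|\nabla F_{\Lambda_J}(y')\|\le R/\Lambda_J+\|e\|$. Together these imply
$$\|u\|\le2R/\Lambda_J.\tag{4.10}$$

It remains to bound the query points. By (3.2), each has the form
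$$x=x_0-\sum_{j=1}^J(\Lambda_j-\Lambda_{j-1})d_j.$$
Here $d_j$ is a convex combination of the guess $v$ and the child outputs $u_k$ of the ancestor at level $j$. Since $\pi_0$ is the smallest weight,
$$\|d_j\|^2\le\|v\|^2+\pi_0^{-1}\sum_k\pi_k\|u_k\|^2.$$
The outputs of every level have mean square at most $Q$. Hence, by (4.9),
$$\mathbb E\|d_j\|^2\le2\bar T_j+2Q+Q/\pi_0\le15\|u\|^2/\pi_0.$$
Minkowski's inequality and (4.10) give $(\mathbb E\|x-x^*\|^2)^{1/2}\le9R/\sqrt{\pi_0}$. Therefore
$$\mathbb E\big[F(x)-f_{\min}\big]\le\mathbb E\langle g(x),x-x^*\rangle\le2\sqrt Q\,\frac{9R}{\sqrt{\pi_0}}\le\frac{63R^2}{\sqrt{\pi_0}\,\Lambda_J}.$$
Finally, $\Lambda_J=\lambda N^{q_b}$. The assertion about $\hat x$ follows from (2.3). □

## 5 A lower bound for all deterministic methods

A $\sigma$-oracle may rotate the gradient by almost $\theta$ in each of many orthogonal planes. On a quadratic, this opens the apparent spectrum from a segment into a sector. We combine this observation with the classical link between spectral sets and polynomial iterations [7], used for games in [3], and with the resisting oracle technique [19].

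**Theorem 5.1.** Let $0<\sigma<1$, $q=2-2\theta/\pi$, $R>0$, $N\ge1$ and $n\ge3(N+1)^2$. For every deterministic method making $N$ calls, there are a convex quadratic $f$ on $\mathbb R^n$, with a minimizer at distance $R$ from $x_0$, and a $\sigma$-oracle such that the output satisfies
$$f(\hat x)-f_{\min}\ \ge\ F(\hat x)-f_{\min}\ \ge\ \frac{\cos\theta}{240}\,\frac{R^2}{\lambda(N+1)^q}.$$
This remains true if every call at $x$ also reveals $f(x)$ and $F(x)$ exactly.

**Proof.** We may assume $\lambda=R=1$ and $x_0=0$.

*The spectrum.* Put
$$c=\frac{\cos\theta}{16},\qquad\rho=\frac N{N+1},\qquad\mu=\frac{c(1-\rho)^q}\rho\le c,\qquad\zeta(z)=\mu-\frac{c(1-z)^q}z.$$
We claim that, for $|z|=1$,
$$\mu\le\operatorname{Re}\zeta\le\tfrac12,\qquad(\operatorname{Im}\zeta)^2\le\sigma^2(1-\operatorname{Re}\zeta)|\zeta|^2.\tag{5.1}$$
By conjugation it suffices to take $z=e^{it}$ with $0\le t\le\pi$. Then $\zeta=\mu+ae^{i\varphi}$, where
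$$a=c\big(2\sin\tfrac t2\big)^q\le\min\{4c,2ct\},\qquad\varphi=\theta(1-t/\pi).$$
This proves the first part of (5.1), and it shows that $|\zeta|^2\ge a^2+\mu^2$.

If $a\le\mu$, then $(\operatorname{Im}\zeta)^2\le\sigma^2a^2\le\sigma^2|\zeta|^2/2$, which suffices. If $a>\mu$, then $\operatorname{Re}\zeta\le4ct\le(t/\pi)\cos\theta$. Concavity of the sine and $\theta\ge\sigma$ give
$$\sin\varphi\le\sigma-\frac{\theta t}\pi\cos\theta\le\sigma(1-\operatorname{Re}\zeta).$$
Since $\operatorname{Im}\zeta=a\sin\varphi$, the claim follows.

Let $P$ be a real polynomial of degree at most $N$. The function $z^NP(\zeta(z))$ is holomorphic in the unit disc and continuous on its closure. At $z=\rho$ it equals $\rho^NP(0)$. Let $\nu$ be the Poisson measure of the point $\rho$ on the unit circle. By the Cauchy–Schwarz inequality,
$$\int|P(\zeta)|^2\,d\nu\ge\rho^{2N}P(0)^2.\tag{5.2}$$
The integral is positive whenever $P\ne0$.

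Apply Carathéodory's theorem to the moments $\operatorname{Re}(\zeta^i\bar\zeta^j)$, $0\le i,j\le N$. It gives $d\le(N+1)^2$ values $\zeta_l$ satisfying (5.1) and probability weights $\nu_l$ such that $\sum_l\nu_l|P(\zeta_l)|^2$ equals the integral in (5.2) for every such $P$.

*The function and the oracle.* Regard $H=\mathbb C^d$ as a real Euclidean space. Put $\Gamma=\operatorname{diag}(\zeta_l)$, $A=\operatorname{diag}(\operatorname{Re}\zeta_l)$ and $w^*=(\sqrt{\nu_l})_l$, so that $\|w^*\|=1$. Define
$$f_0(w)=\tfrac12\big\langle A(I-A)^{-1}(w-w^*),w-w^*\big\rangle.$$
Its regularization is $\frac12\langle A(w-w^*),w-w^*\rangle$, its proximal point is $w-A(w-w^*)$, and its proximal subproblem has Hessian $(I-A)^{-1}$. By (5.1), the error of the point $p^\alpha=w-\Gamma(w-w^*)$ in this subproblem is
$$\frac12\sum_l\frac{(\operatorname{Im}\zeta_l)^2}{1-\operatorname{Re}\zeta_l}|w_l-w_l^*|^2\le\frac{\sigma^2}2\|p^\alpha-w\|^2.$$
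Consequently, for every linear isometry $O:H\to\mathbb R^n$, the function $f(x)=f_0(O^\top x)$ has the minimizer $Ow^*$ and the $\sigma$-oracle
$$p^\alpha=x-O\Gamma(O^\top x-w^*).\tag{5.3}$$

*The choice of $O$.* For $k\le N$, the real span $\mathcal K_k$ of $\Gamma w^*,\dots,\Gamma^kw^*$ has dimension $k$. Choose an orthonormal basis $e_1,\dots,e_{2d}$ of $H$ whose first $k$ vectors span $\mathcal K_k$, for each such $k$.

When the method makes its $k$-th query $x^{(k)}$, choose $Oe_k$ to be a unit vector orthogonal to $x^{(1)},\dots,x^{(k)}$ and to the earlier columns. After the method returns $\hat x$, choose the remaining orthonormal columns orthogonal to all queries and to $\hat x$. This is possible because $n\ge2d+N+1$.

Then $O^\top x^{(k)}\in\mathcal K_{k-1}$, so the answer (5.3) involves only $Oe_1,\dots,Oe_k$. The same is true of $f(p^\alpha)$, $f(x^{(k)})$ and $F(x^{(k)})$. Thus all answers can be given in time, and they agree with the final $O$.

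Finally, $O^\top\hat x\in\mathcal K_N$. So $w^*-O^\top\hat x=P(\Gamma)w^*$ for a real polynomial $P$ with $\deg P\le N$ and $P(0)=1$. By (5.1) and (5.2),
$$F(\hat x)\ge\frac\mu2\rho^{2N}\ge\frac{\cos\theta}{32e^2(N+1)^q}.$$
Since $f_{\min}=0$ and $32e^2<240$, the proof is complete. □

**Theorem 5.2 (Main theorem).** For $0<\sigma<1$,
$$1+\tfrac1\pi\arccos\sigma\ \le\ q^*(\sigma)\ \le\ 1+\tfrac2\pi\arccos\sigma.$$
On convex quadratics, the corresponding exponent equals the upper value. Moreover, for general convex functions,
$$q^*(\sigma)\ge2-(1+o(1))\frac{\ln\ln(1/\sigma)}{\ln(1/\sigma)}\qquad(\sigma\to0).$$

**Proof.** Since $\arccos\sigma=\pi/2-\theta$, the first two assertions follow from Theorems 4.2 and 5.1. For the last, use Theorem 4.4 with $b=\lfloor1/(100\sigma^2)\rfloor$ and $J=\lfloor\log_mN\rfloor$. The finitely many small values of $N$ are covered by a single call at $x_0$, whose error is at most $R^2/(2\lambda)$. □

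**Corollary 5.3.**

(i) Theorem 5.2 also holds, with $\lambda=1/L$, for minimizing a convex function $F$ that has a minimizer and an $L$-Lipschitz gradient, given vectors $\tilde g$ with $\|\tilde g-\nabla F(x)\|\le\sigma\|\nabla F(x)\|$.

(ii) Suppose that $f(x)-f_{\min}\ge\frac\mu2\operatorname{dist}(x,\operatorname{argmin}f)^2$ for a known $\mu>0$, and let $0<q<q^*(\sigma)$. Then $O\big((1+(\lambda\mu)^{-1/q})\ln(1/\epsilon)\big)$ calls to a $\sigma$-oracle reduce the squared distance to the solution set by a factor $\epsilon\le\frac12$.

**Proof.** (i) By Proposition 2.1(iii), $F$ has the form (1.2). Expanding squares shows that the condition on $\tilde g$ is equivalent to (2.2) for $g^\alpha=\tilde g/(1-\sigma^2)$. Hence Theorems 4.2 and 4.4 apply, with the weighted mean of the queries as output. Case (b) uses only that $F$ is quadratic. Theorem 5.1 supplies the lower bound.

(ii) By (1.4), a run of $\lceil(4C/(\lambda\mu))^{1/q}\rceil$ calls halves the squared distance. Restart from its output. □

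## 6 Conclusions and future works

A fixed relative error in the Moreau–Yosida subproblem changes the exponent of the best possible rate. For every $\sigma\in(0,1)$ this exponent lies strictly between $1$ and $2$, and Theorem 5.2 determines its excess over $1$ within a factor of two. In particular, a deterministic method cannot keep the rate $N^{-2}$ of [18] once the dual certificate is removed.

The results also answer the question raised by the tolerance in [1]. Suppose that the relative error tends to zero, however slowly. Running Algorithm 2 from $x_0$ with $J=1,2,\dots$ then gives the asymptotic rate $O(N^{-q_b})$, and $q_b$ can be chosen as close to $2$ as desired.

The exact value of $q^*(\sigma)$ for general convex functions remains open. We also do not know whether a CG recurrence can attain an exponent above $1$ in this model. The constants in Algorithm 2 are large, and we make no claim about its practical performance.
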